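# Prescribed Performance Tracking of Multi-agent Systems with Unknown Control Directions: An Indirect Framework with a Sharp Message Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how often a network of unknown $n$th-order strict-feedback agents must communicate to follow a leader within a prescribed bound $\beta(t)$. The leader and its first $n$ derivatives are bounded. The graph is rooted at the leader at every instant but may otherwise switch freely, and messages are relayed without delay. The design has two steps. First, an event-based filter reconstructs the leader from finite words. Second, a model-free controller tracks the filter despite a time-varying input gain of unknown sign. The result is global, the inputs are bounded, and $\beta$ may tend to zero.

Suppose that the leader's $n$th derivative is bounded by $M$, and count the messages received on $[0,T]$ by an agent with no access to the leader. Divide this count by $\int_0^T\beta^{-1/n}dt$ and take the upper limit. Over deterministic protocols, the infimum of the worst-case value is exactly $((1-2^{-n})M/n!)^{1/n}$ if $\dot\beta/\beta\to0$, and $(M/n!)^{1/n}$ if $\limsup\dot\beta/\beta<0$. One design, which does not know $M$, comes within any given factor $1+\eta$ of these values for all $M$ above a chosen floor. The sharp rate is also found for a fixed graph with known link delays, known $M$ and constant $\beta$.

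***Index terms***— Multi-agent systems, unknown time-varying gains, prescribed performance, event-based communication, message rate.

## I. Introduction

Distributed tracking asks every agent of a multi-agent system (MAS) to follow a leader that only some agents observe. Prescribed performance control [2], [3] adds a bound on the error that is fixed in advance. Li, Wang and Huang [1] proposed an indirect framework for strict-feedback agents with unknown time-varying input gains of non-identical signs. A distributed filter estimates the leader, and an adaptive controller tracks the estimate. Their Theorem 3 asserts semi-global tracking with a prescribed rate and a prescribed positive residual. It assumes known regressors, a fixed graph and continuous exchange of filter states.

Several of these restrictions have since been relaxed. Global and asymptotic tracking is obtained in [4]. Switching graphs are treated in [5] and, under a dwell-time condition, in [6]. Controller updates are event-triggered in [7]. The closest work on communication is [8], where first-order agents broadcast only at events. There the events do not accumulate, and the error bound depends on the graph and the thresholds. To our knowledge, none of these works shows that its amount of communication is necessary. The first question of this paper is therefore how few messages suffice for prescribed performance.

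A natural candidate comes from send-on-delta sampling [9] and its predictive variants [10], [11]. If $|y_0^{(n)}|\le M$, Taylor extrapolation stays within a constant bound $\beta$ for a time $(n!\beta/M)^{1/n}$. This suggests the rate $(M/(n!\beta))^{1/n}$. Communication limits are known for other models, including unstable linear plants [12], the Wiener process [13] and competitive online tracking [14], but they do not decide whether this rate is optimal. The second question is whether it is, and whether the optimum can be approached when $M$ is unknown.

We answer both questions within the framework of [1]. The conclusion of its main theorem is obtained from every initial state, for unknown nonlinearities, under arbitrary leader-rooted switching, and for bounds that may vanish. Only finite words are exchanged, at isolated instants, with instantaneous relaying. When $\dot\beta/\beta\to0$, which covers all the bounds used in [1], the Taylor rate is not optimal. Boundedness of the leader lowers it by exactly the factor $(1-2^{-n})^{1/n}$, which is one half for first-order agents. When $\limsup\dot\beta/\beta<0$, this gain disappears. The matching lower bounds hold for every deterministic protocol, even one that knows $M$, the plant and the graph, and sends messages of unlimited length.

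Some ingredients are borrowed. Biasing a signal to make an encoder one-sided is familiar from time encoding [15]. Enlarging a guessed bound after a failure resembles zooming quantization [16]. Our local controller combines the cascade of [17] with an oscillating gain as in [18], [19]. Vanishing funnels with bounded inputs appear in [18], [20]. The contribution is the sharp rate, with a filter that approaches it and bounded leaders that force it.

Section II states the problem. Section III gives the design and the main results. Section IV evaluates the rates in an example, and Section V concludes.

*Notations*: A function is *$l$-bounded* if it and its derivatives up to order $l$ are essentially bounded. We put $\kappa=1-2^{-n}$. We fix a smooth $s:\mathbb R\to[0,1]$ with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$.

*Graph Theory*: The directed graph $\bar{\mathcal G}(t)$ has nodes $0,1,\dots,N$, where $0$ is the leader. An edge between followers carries messages. Agent $i$ is *pinned* at time $t$ if $(0,i)$ is an edge. As in [1], it then measures $y_0(t),\dots,y_0^{(n-1)}(t)$. An agent that is never pinned is *unpinned*. Except in Section III-D, a message can be received and forwarded at the instant it is sent.

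## II. Preliminaries and Problem Statement

### A. The Indirect Framework

A *performance function* is a function $\beta:[0,\infty)\to(0,\infty)$ such that:

- $\mathcal P_1)$ $\beta$ is nonincreasing;
- $\mathcal P_2)$ $\sigma:=\beta^{1/n}$ satisfies $\dot\sigma(t)\to0$;
- $\mathcal P_3)$ $\beta$ is $C^n$ and $n$-bounded.

We call $\beta$ *slow* if $\dot\beta/\beta\to0$, and *fast* if $\limsup_{t\to\infty}\dot\beta/\beta<0$. The functions $(\beta_0-\beta_\infty)e^{-\iota t}+\beta_\infty$ with $\beta_0\ge\beta_\infty>0$ are slow, and so is $(1+t)^{-1}$. The functions $e^{-\iota t}$ and $e^{-t^2}$ are fast. Put
$$J(T)=\int_0^T\frac{dt}{\sigma(t)},$$
which tends to infinity with $T$.

Let $w$ be an $n$-bounded $C^n$ function with $w(0)=1$ and $|w|\le\beta/\beta(0)$. For $e_i=y_i-y_0$ we require
$$|e_i(t)-w(t)e_i(0)|<\beta(t),\qquad t\ge0.\tag{1}$$
The choice $w=e^{-\iota t}$, $\beta\equiv\beta_\infty$ gives $|e_i|<|e_i(0)|e^{-\iota t}+\beta_\infty$. This is the prescribed rate and residual of [1]. If $w$ vanishes after a chosen time, then $|e_i|<\beta$ from that time on.

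All agents will compute the same estimate $\hat y$ of $y_0$. Agent $i$ tracks
$$\alpha_{i,1}=\hat y+w\,\big(y_i(0)-\hat y(0)\big).\tag{2}$$
With $\delta=\hat y-y_0$ and $\tilde y_i=y_i-\alpha_{i,1}$, we have
$$e_i-w\,e_i(0)=\tilde y_i+\delta-w\,\delta(0).\tag{3}$$

### B. Problem Formulation

For $i=1,\dots,N$ and $k=1,\dots,n$, consider
$$\dot x_{i,k}=f_{i,k}(t,x_{i,1},\dots,x_{i,k})+g_{i,k}(t,x_{i,1},\dots,x_{i,k})\,x_{i,k+1},\tag{4}$$
where $x_{i,n+1}=u_i$ is the input and $y_i=x_{i,1}$ is the output. Each agent measures its own state. All $f_{i,k}$ and $g_{i,k}$ are unknown. The objectives are:

- $\mathcal O_1$: the solution exists on $[0,\infty)$, and the states, the estimate, the virtual controls and the inputs are bounded;
- $\mathcal O_2$: inequality (1) holds for every agent.

**Assumption 1.** For every $t$, the graph $\bar{\mathcal G}(t)$ contains a spanning tree rooted at the leader.

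**Assumption 2.** The leader output $y_0$ is $C^{n-1}$ and $n$-bounded, with piecewise continuous $n$th derivative.

**Assumption 3.** For $k<n$, the functions $f_{i,k},g_{i,k}$ are $C^{n-k}$, and $g_{i,k}>0$. The functions $f_{i,n},g_{i,n}$ are measurable in $t$ and locally Lipschitz in the state, locally uniformly in $t$. The sign of $g_{i,n}$ is constant and unknown. For every $k$ and every compact set $\Omega$ of states, $f_{i,k}$, $g_{i,k}$, their partial derivatives up to order $n-k$, and $1/g_{i,k}$ are bounded on $[0,\infty)\times\Omega$.

**Remark 1.** The agents of [1], with the usual regularity of the input gain, are the case $g_{i,k}=1$ for $k<n$ and $f_{i,k}=\theta_i^T\varphi_{i,k}$. The signs of the $g_{i,n}$ may differ between agents.

Let $\mathcal Y_M$ be the set of leaders that satisfy Assumption 2 and $|y_0^{(n)}|\le M$.

A *protocol* is any deterministic causal rule for the messages and the inputs. With the plant, the initial states and the graph fixed, we use only two properties of an unpinned agent $i$:

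- the messages it receives on $[0,t]$, including their arrival times, are determined by $y_0,\dots,y_0^{(n-1)}$ on $[0,t]$;
- these messages determine $y_i(t)$.

Let $K_i(T)$ be the number of instants in $[0,T]$ at which agent $i$ receives a message.

### C. Some Useful Lemmas

The following elementary lemmas are proved in the Appendix.

**Lemma 1.** If $d$ is $n$-bounded on an interval of length $\ell$, then for $0\le l\le n$,
$$\|d^{(l)}\|_\infty\le C_n\big(\ell^{-l}\|d\|_\infty+\ell^{n-l}\|d^{(n)}\|_\infty\big),\tag{5}$$
where $C_n$ depends only on $n$.

**Lemma 2.** Let $\omega:[0,r]\to[0,1]$ be measurable, $a=\int_0^r(1-\omega)\,dt$ and $D\ge0$. Then
$$\int_0^r n(r+D-t)^{n-1}\omega(t)\,dt\le(r+D)^n-(a+D)^n.\tag{6}$$

**Lemma 3.** Let $0<M'<M$ and $\bar V>0$. Call a piecewise constant $v$ *admissible* if $|v|\le M'$ and $|\int_0^tv|\le\bar V$ for all $t$. Let $y[v]$ solve
$$\Big(\frac d{dt}+\mu\Big)^ny=v\tag{7}$$
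with zero initial data. If $0<\mu\le(M-M')/(2\cdot3^n\bar V)$, then $y[v]\in\mathcal Y_M$ for every admissible $v$. Moreover, if $v_1\ge v_2$, with equality before time $t-r$, then
$$y[v_1](t)-y[v_2](t)\ge e^{-\mu r}\int_{t-r}^t\frac{(t-t')^{n-1}}{(n-1)!}(v_1-v_2)(t')\,dt'.\tag{8}$$

**Remark 2.** We do not use Lemma 4 of the arXiv version of [1], because it fails as stated. It claims that a positive $V$ is bounded if $\dot V\le(g(t)\mathcal N(\chi)+a)\dot\chi$, where $\mathcal N$ is a suitable Nussbaum function, $g$ is a time-varying gain, and $\chi$ need not be monotone.

Choose $\chi_0$ and a small $b>0$ with $\mathcal N>0$ on $[\chi_0-b,\chi_0+b]$. Take $\chi=\chi_0+b\sin t$ and $g=1+b\cos t$, and impose equality. Then $\dot V=(\mathcal N(\chi)+a)\dot\chi+b^2\mathcal N(\chi)\cos^2t$. The first term has a bounded primitive, and the second is nonnegative with positive mean. For large $V(0)$, the function $V$ is positive and unbounded. This is a gap in the proof in [1], not a counterexample to its controller.

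## III. Distributed Control Design with a Sharp Message Rate

### A. Filter Design and Analysis

#### 1) Filter Design

All agents share $\beta$, a tolerance $\epsilon\in(0,1/16]$ and a floor $M_0>0$. For $j=0,1,\dots$, set
$$\theta=1-7\epsilon,\qquad L_j=M_0(1+\epsilon)^j,\qquad\epsilon_j=\frac{\epsilon}{(j+1)(j+2)}.\tag{9}$$
Thus $\epsilon_j\le\epsilon/2$ and $\sum_j\epsilon_j=\epsilon$.

Events occur at times $0=t_0<t_1<\cdots$. Each event after the first is either *regular* or an *alarm*. The *level* $j=j_m$ is the number of alarms up to and including $t_m$, and $L_j$ is the current guess for the bound on $y_0^{(n)}$.

*Message.* Put $\ell_m=(n!\beta(t_m)/L_j)^{1/n}$, $\Delta_{m,l}=\epsilon_j\beta(t_m)/(n\ell_m^l)$ and $p_{-1}=0$. At $t_m$, each pinned agent forms a word consisting of an alarm flag and the integers
$$q_{m,l}=\big\lfloor(y_0-p_{m-1})^{(l)}(t_m)/\Delta_{m,l}\big\rfloor,\qquad0\le l<n.\tag{10}$$
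Each agent broadcasts this word once, on forming or first receiving it.

*Predictor.* Every agent computes the polynomial $p_m$ of degree $n$ given by
$$p_m^{(l)}(t_m)=p_{m-1}^{(l)}(t_m)+q_{m,l}\Delta_{m,l}\quad(l<n),\qquad p_m^{(n)}=-L_j.\tag{11}$$

*Smoothing.* Put $\psi_{-1}=p_0-\theta\beta$ and
$$\psi_m=\psi_{m-1}+s\Big(\frac{t-t_m}{\tau_m}\Big)(p_m-\psi_{m-1}),\qquad\hat y=\psi_m+\theta\beta\ \text{ on }[t_m,t_{m+1}].\tag{12}$$
With $F_m=(p_m-\psi_{m-1})/\beta$, the duration $\tau_m$ is the largest number in $(0,\epsilon_j\ell_m/4]$ such that
$$\beta(t)\ge\tfrac45\beta(t_m),\qquad|F_m(t)-F_m(t_m)|\le\epsilon_j\qquad\text{on }[t_m,t_m+\tau_m].\tag{13}$$
It exists by continuity and is computed from common data.

*Trigger.* Let $d_m=y_0-p_m$ and $z_m=d_m/\beta$. The time $t_{m+1}$ is the first $t>t_m$ at which one of the following holds:

- (alarm) $z_m(t)=-2\epsilon_j$, or $z_m(t)=2\epsilon_j$ with $t\le t_m+\tau_m$;
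- (regular) $z_m(t)=2\theta$.

The test uses only the current value $y_0(t)$ and common data. Whichever agents are pinned at that instant therefore detect the event and form the same word. By Assumption 1 the word reaches every agent. Let $K(T)$ be the number of events in $[0,T]$.

#### 2) Stability Analysis

**Theorem 1.** Under Assumptions 1 and 2, the filter has the following properties.

(a) The events have no finite accumulation point. The words lie in a finite set, which may depend on the leader. The estimate $\hat y$ is $C^n$ and $n$-bounded.

(b) $|\delta(t)|\le(1-2\epsilon)\beta(t)$ for all $t$, and $|\delta(0)|\le\epsilon\beta(0)$.

(c) If $y_0\in\mathcal Y_M$ with $M\ge M_0$, then
$$\limsup_{T\to\infty}\frac{K(T)}{J(T)}\le(1+23\epsilon)\Big(\frac M{n!}\Big)^{1/n}.$$
If $\beta$ is slow, this holds with $\kappa M$ in place of $M$ on the right.

***Proof***: Fix $M\ge M_0$ with $y_0\in\mathcal Y_M$, and put $\bar M=(1+\epsilon)M$. Rounding down in (10) gives $0\le d_m^{(l)}(t_m)<\Delta_{m,l}$. For $t=t_m+r$, Taylor's formula reads
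$$d_m(t)=E_m(r)+\int_{t_m}^t\frac{(t-t')^{n-1}}{(n-1)!}\big(L_j+y_0^{(n)}(t')\big)\,dt',\tag{14}$$
where the polynomial $E_m$ satisfies
$$0\le E_m(r)\le\epsilon_j\beta(t_m)\max\{1,(r/\ell_m)^n\}\le\frac\epsilon2\Big(\beta(t_m)+\frac{L_jr^n}{n!}\Big).\tag{15}$$

***Phase 1: The events are well defined.*** We have $0\le z_m(t_m)\le\epsilon_j$. Also $d_m(t)\to+\infty$, because $y_0$ is bounded. Hence $t_m<t_{m+1}<\infty$. Since $2\epsilon_j<2\theta$, a regular event occurs only after $t_m+\tau_m$.

Suppose that $L_j\ge M$. Then $z_m\ge0$ by (14). On $[t_m,t_m+\tau_m]$, relations (13)–(15) give
$$d_m(t)\le\beta(t_m)\big(\epsilon_j+2(r/\ell_m)^n\big)\le\tfrac32\epsilon_j\beta(t_m)<2\epsilon_j\beta(t).$$
So no alarm occurs at such a level. It follows that there are finitely many alarms and that $L_{j_m}\le\bar M$ for all $m$.

Let $t_{m+1}$ be regular, and put
$$h=\Big(\frac{n!\beta}{\bar M}\Big)^{1/n},\qquad r_m=t_{m+1}-t_m,\qquad a_m=\frac12\int_{t_m}^{t_{m+1}}\Big(1-\frac{y_0^{(n)}}{\bar M}\Big)dt.$$
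In (14), replace $L_j$ by $\bar M$ and apply Lemma 2 with $D=0$ and $\omega=(\bar M+y_0^{(n)})/(2\bar M)$. Using $d_m(t_{m+1})=2\theta\beta(t_{m+1})$ and (15), we obtain
$$\theta h(t_{m+1})^n+a_m^n\le\frac\epsilon4h(t_m)^n+\Big(1+\frac\epsilon4\Big)r_m^n.\tag{16}$$
If $t_m$ had a finite limit, (16) would give $\theta\le\epsilon/4$, which is false. Thus $t_m\to\infty$. The functions $\psi_m$ and $\psi_{m-1}$ have the same derivatives at $t_m$, so $\hat y$ is $C^n$.

***Phase 2: Accuracy.*** Let $B=[-\epsilon,2\theta]$. On $[t_m,t_{m+1}]$ put
$$G=(y_0-\psi_m)/\beta=z_m+(1-s)F_m,$$
where $s$ has the argument in (12). The trigger keeps $z_m\in B$, so $G\in B$ once $t\ge t_m+\tau_m$. Before that time $|z_m|\le2\epsilon_j$, and (13) gives
$$\big|G(t)-s\,z_m(t_m)-(1-s)G(t_m)\big|\le|z_m(t)-z_m(t_m)|+|F_m(t)-F_m(t_m)|\le4\epsilon_j.$$
Since $B$ is convex, throughout $[t_m,t_{m+1}]$ we have
$$\operatorname{dist}(G(t),B)\le\operatorname{dist}(G(t_m),B)+4\epsilon_{j_m}.$$

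Now $G(0)=z_0(0)+\theta\in B$. At a regular event $G\in B$, and at an alarm the level increases. Induction gives $\operatorname{dist}(G(t_m),B)\le4\sum_{j<j_m}\epsilon_j$, and hence $\operatorname{dist}(G,B)\le4\epsilon$ at all times. Therefore
$$|\delta|=|\theta-G|\beta\le(\theta+5\epsilon)\beta=(1-2\epsilon)\beta.$$
Also $\delta(0)=-z_0(0)\beta(0)$. This proves (b).

***Phase 3: Number of events.*** For large $m$, all events are regular, and $|\dot h|\le\epsilon/(2n)$ on $[t_m,\infty)$ by $\mathcal P_2$. Then
$$h(t_m)^n-h(t_{m+1})^n\le\tfrac\epsilon2h(t_m)^{n-1}r_m\le\tfrac\epsilon2\big(h(t_m)^n+r_m^n\big),$$
and (16) yields
$$(1-8\epsilon)h(t_m)^n+a_m^n\le(1+\epsilon)r_m^n.\tag{17}$$
Drop $a_m$ and use that $h$ is nonincreasing. This gives
$$(1-8\epsilon)^{1/n}\le(1+\epsilon)\int_{t_m}^{t_{m+1}}\frac{dt}h.$$
Summing over $m$ proves the first bound in (c), because $(1+2\epsilon)(1+\epsilon)/(1-8\epsilon)\le1+23\epsilon$.

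For the second bound we keep $a_m$. Since $\kappa+2^{-n}=1$, Hölder's inequality gives
$$\kappa^{1-1/n}X+2^{1-n}a\le(X^n+a^n)^{1/n}\qquad(X,a\ge0),$$
with equality when $n=1$. Applying this to (17) and inserting the definition of $a_m$,
$$\kappa^{1-1/n}(1-8\epsilon)^{1/n}h(t_m)\le\int_{t_m}^{t_{m+1}}\Big(\kappa+\epsilon+2^{-n}\frac{y_0^{(n)}}{\bar M}\Big)dt.\tag{18}$$
The integrand is nonnegative, since $\kappa\ge2^{-n}$. Divide by $h(t_m)$, use $1/h(t_m)\le1/h(t)$, and sum:
$$\kappa^{1-1/n}(1-8\epsilon)^{1/n}K(T)\le(\kappa+\epsilon)\int_0^T\frac{dt}h+\frac{2^{-n}}{\bar M}\int_0^T\frac{y_0^{(n)}}h\,dt+O(1).$$

As $1/h$ is nondecreasing, integration by parts bounds the last integral by $2\|y_0^{(n-1)}\|_\infty/h(T)$. If $\beta$ is slow, then $(1/h)'=o(1/h)$, so $1/h(T)=o(J(T))$. Finally, $\kappa+\epsilon\le(1+2\epsilon)\kappa$. This proves (c).

***Phase 4: Boundedness.*** Let $L$ be the final guess and $\ell(t)=(n!\beta(t)/L)^{1/n}$. Choose $m_0$ so large that no alarm occurs and $|\dot\ell|\le1$ on $[t_{m_0},\infty)$. For $m\ge m_0$ we have $\ell_m=\ell(t_m)$, and $\Delta_{m,l}$ is a fixed multiple of $\ell_m^{n-l}$. Below, constants do not depend on $m$. We claim that
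$$|d_m^{(l)}(t)|\le C\ell(t)^{n-l},\qquad t\in[t_m,t_{m+1}],\quad0\le l\le n.\tag{19}$$

We know that $|d_m^{(n)}|\le L+M$. If $t-t_m\le\ell(t)$, then $\ell_m\le2\ell(t)$, and (19) follows from Taylor's formula at $t_m$. Otherwise $[t-\ell(t),t]\subset[t_m,t_{m+1}]$. On this interval $|d_m|\le2\beta\le2^{n+1}\beta(t)$, and Lemma 1 gives (19).

Let $m>m_0$. By (19) for $d_{m-1}$ at $t_m$, the integers (10) are bounded uniformly in $m$. Hence $Q_m=p_m-p_{m-1}$, which has degree less than $n$, satisfies $|Q_m^{(l)}|\le C\ell_m^{n-l}$ on $[t_m,t_m+\ell_m]$.

Since $t_m$ is regular, $\psi_{m-1}=p_{m-1}$ from $t_m$ on, so $F_m=Q_m/\beta$. On $[t_m,t_m+\ell_m/2]$ we have $\ell\ge\ell_m/2$. Therefore $|\dot\beta|/\beta$ and $|\dot F_m|$ are at most $C/\ell_m$ there, and (13) implies $\tau_m\ge\ell_m/C$. It follows that
$$y_0-\psi_m=d_m+(1-s)Q_m$$
has $l$th derivative $O(\ell_m^{n-l})$ on $[t_m,t_{m+1}]$ for $l\le n$. Since $\ell_m$ is bounded, $\hat y$ is $n$-bounded. $\blacksquare$

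**Remark 3.** When $L_j\ge M$, the polynomial $p_m$ is a lower envelope of the leader. The filter error then sweeps the admissible band in one direction only. Events occur at the Taylor rate only while $y_0^{(n)}$ stays near $+M$. A leader with bounded $y_0^{(n-1)}$ cannot sustain this, and (18) measures the saving.

### B. Model-free Controller Design and Analysis

#### 1) Controller Design

Fix $c>0$. Let $\rho_k=\epsilon\beta^k$ and $\Phi(\zeta)=\ln\frac{1+\zeta}{1-\zeta}$. Starting from (2), define
$$\zeta_{i,k}=\frac{x_{i,k}-\alpha_{i,k}}{\rho_k},\qquad\xi_{i,k}=\Phi(\zeta_{i,k}),\qquad k=1,\dots,n,\tag{20}$$
$$\alpha_{i,k+1}=-c\,\xi_{i,k}+(1-s(t))\,x_{i,k+1}(0)\quad(k<n),\qquad u_i=c\,\xi_{i,n}\cos\xi_{i,n}.\tag{21}$$
By construction, $\zeta_{i,k}(0)=0$ for every initial state.

#### 2) Stability Analysis

**Theorem 2.** Let Assumption 3 hold, and let $\alpha_{i,1}$ be $C^n$ and $n$-bounded with $\alpha_{i,1}(0)=y_i(0)$. Then the solution of (4), (20), (21) exists on $[0,\infty)$. All $x_{i,k}$, $\alpha_{i,k}$, $\xi_{i,k}$ and $u_i$ are bounded, and $|\tilde y_i|<\epsilon\beta$.

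***Proof***: We omit the index $i$. Let $[0,T_{\max})$ be the maximal interval on which the solution exists with all $|\zeta_k|<1$. By the triangular structure, $x_k$ and $\zeta_k$ have $n+1-k$ locally bounded derivatives there. This justifies the differentiations below.

We prove the following statement by induction on $\nu=1,\dots,n$.

$(H_\nu)$ The signals $\xi_1,\dots,\xi_{\nu-1}$ are bounded, and $\zeta_k$ is $(\nu-k)$-bounded for $k\le\nu$.

Statement $(H_1)$ is immediate. Assume $(H_\nu)$.

***Phase 1: $\xi_\nu$ is bounded.*** By $(H_\nu)$, the signals $x_1,\dots,x_\nu$ and $\dot\alpha_\nu$ are bounded. Hence $g_\nu$ is bounded and $|g_\nu|\ge\underline g>0$ along the solution. Moreover,
$$\rho_\nu\dot\zeta_\nu=\begin{cases}-cg_\nu\xi_\nu+b,&\nu<n,\\ cg_n\xi_n\cos\xi_n+b,&\nu=n,\end{cases}\tag{22}$$
where $|b(t)|\le\bar b$ for some constant $\bar b$.

If $\nu<n$, then $|\xi_\nu|$ decreases whenever it exceeds $\bar b/(c\underline g)$. If $\nu=n$, choose a multiple $\Xi$ of $\pi$ with $g_n\cos\Xi<0$ and $c\underline g\,\Xi>2\bar b$. Then $|\xi_n|$ decreases whenever it is near $\Xi$, so it never exceeds $\Xi$. In both cases $\xi_\nu$ is bounded.

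***Phase 2: $(H_{\nu+1})$ holds if $\nu<n$.*** Now $x_{\nu+1}$ is bounded as well. Repeated differentiation of (4) shows that $x_k$, and $f_k,g_k$ along the solution, are $(\nu+1-k)$-bounded for $k\le\nu$. It remains to bound
$$Z_k=\zeta_k^{(\nu+1-k)},\qquad k\le\nu.$$
Put $Z_0=0$ and $Z_{\nu+1}=\zeta_{\nu+1}$.

On any interval where $\beta$ is bounded away from zero, the bounds follow successively from (20) and (21). We may therefore assume that $T_{\max}=\infty$ and $\beta\to0$, and consider only large $t\ge1$.

Let $\phi_k=\dot\zeta_k-\beta g_k\zeta_{k+1}$. Since $\rho_{k+1}=\beta\rho_k$,
$$\rho_k\phi_k=-cg_k\Phi(\zeta_k)+f_k-\dot\alpha_k-\dot\rho_k\zeta_k.\tag{23}$$
Put $l=\nu+1-k$ and $Y_k=\phi_k^{(l-1)}$. By $(H_\nu)$, the lower derivatives of $\phi_k$ are bounded, and
$$Z_k=Y_k+\beta g_kZ_{k+1}+O(1),\qquad\alpha_k^{(l+1)}=O(1+|Z_{k-1}|).$$
For $k=1$, the second estimate uses $\nu+1\le n$. Differentiating (23) $l$ times gives
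$$\rho_k\dot Y_k=-\big(cg_k\Phi'(\zeta_k)+(l+1)\dot\rho_k\big)Y_k+O\big(1+\beta|Z_{k+1}|+|Z_{k-1}|\big).\tag{24}$$
We have $\Phi'\ge2$, and $\dot\rho_k\to0$ by $\mathcal P_2$. So the coefficient in parentheses has a positive lower bound for large $t$.

For large $t^*$, let $S_k$ be the supremum of $|Z_k|$ on $[t^*,t]$. Scalar comparison in (24) gives
$$S_k\le C^*+C\beta(t^*)S_{k+1}+CS_{k-1},\qquad1\le k\le\nu.$$
Here $C\ge1$ is independent of $t^*$ and $t$, and $C^*$ is independent of $t$. Fix $t^*$ with $\beta(t^*)\le1/(16C^2)$, and put $S=\max_{1\le k\le\nu+1}(4C)^{-k}S_k$. Since $S_0=0$ and $S_{\nu+1}\le1$, we obtain $S\le\max\{1,C^*+S/2\}$. Thus $S$ is bounded independently of $t$, which proves $(H_{\nu+1})$.

***Phase 3: Continuation.*** All $\xi_k$ are now bounded. Hence so are all $x_k$, all $\alpha_k$ and $u$, and each $\zeta_k$ stays in a compact subset of $(-1,1)$. Therefore $T_{\max}=\infty$. Finally, $|\tilde y|=\rho_1|\zeta_1|<\epsilon\beta$. $\blacksquare$

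### C. Final Result

For slow or fast $\beta$, define
$$R^*(M)=\begin{cases}\big((1-2^{-n})M/n!\big)^{1/n},&\beta\text{ slow},\\[2pt]\big(M/n!\big)^{1/n},&\beta\text{ fast}.\end{cases}\tag{25}$$

**Proposition 1.** Let $\beta$ be slow or fast, $M>0$ and $\eta\in(0,1)$. Suppose that a protocol ensures (1) for an unpinned agent $i$ and every leader in $\mathcal Y_M$. Then some leader in $\mathcal Y_M$ gives
$$\limsup_{T\to\infty}K_i(T)/J(T)\ge(1-\eta)R^*(M).$$
For slow $\beta$, the upper limit can be replaced by the lower limit.

***Proof***: See the Appendix. $\blacksquare$

**Theorem 3.** Consider (4) under Assumptions 1–3, with instantaneous relaying. Given $\eta\in(0,1)$ and $M_0>0$, apply the filter (9)–(13) and the controller (2), (20), (21) with $\epsilon=\eta/23$.

(a) For every performance function and every initial state, $\mathcal O_1$ and $\mathcal O_2$ hold. Each agent broadcasts one finite word per event. The design uses no knowledge of $N$, the graph, the nonlinearities, the signs of the input gains, or any bound on the leader.

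(b) If $\beta$ is slow or fast, then for every $M\ge M_0$ and every leader in $\mathcal Y_M$,
$$\limsup_{T\to\infty}K(T)/J(T)\le(1+\eta)R^*(M).$$

(c) If $\beta$ is slow or fast and agent $i$ is unpinned, then for every $M>0$,
$$\inf_{\text{protocols}}\ \sup_{y_0\in\mathcal Y_M}\ \limsup_{T\to\infty}\frac{K_i(T)}{J(T)}=R^*(M),$$
where the infimum is over the deterministic protocols that achieve $\mathcal O_1$ and $\mathcal O_2$ on $\mathcal Y_M$.

***Proof***: By Theorem 1(a), the reference (2) satisfies the hypothesis of Theorem 2. This gives $\mathcal O_1$. By (3), Theorem 1(b) and $|w|\le\beta/\beta(0)$,
$$|e_i-we_i(0)|<\epsilon\beta+(1-2\epsilon)\beta+\epsilon\beta=\beta.$$
This proves (a). Part (b) is Theorem 1(c).

For (c), our protocol has $K_i\le K$. Taking $M_0=M$ and letting $\eta\to0$ gives the upper bound. Proposition 1 gives the lower bound. $\blacksquare$

**Remark 4.** For the bounds used in [1], $J(T)\sim T\beta_\infty^{-1/n}$. The sharp rate is then
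$$\Big(\frac{(1-2^{-n})M}{n!\,\beta_\infty}\Big)^{1/n}$$
messages per unit time. It does not depend on the graph, the number of agents or their nonlinearities. Knowing $M$ or sending real numbers does not lower it.

### D. Links with Delay

Let the graph be fixed, and let each link between followers delay messages by a known nonnegative constant. Let $D_i$ be the least total delay from a pinned agent to agent $i$, and suppose that $D=\max_iD_i>0$. The messages that agent $i$ receives up to time $t+D_i$ are then determined by the leader on $[0,t]$. We take $\beta$ constant, fix $T_s>D$, and replace $\mathcal O_2$ by the requirement that $|e_i(t)|<\beta$ for all $i$ and all $t\ge T_s$.

**Theorem 4.** In this setting, let Assumptions 1–3 hold, let $M>0$ be known, and put $h=(n!\beta/M)^{1/n}$. If $D>h$, no protocol meets the requirement on $\mathcal Y_M$. If $D<h$, let $P$ be the unique positive root of
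$$(P+D)^n-(P/2+D)^n+D^n=h^n.\tag{26}$$
Then the following hold for every $\eta\in(0,1)$.

(a) Some protocol with finite words meets the requirement and $\mathcal O_1$ on $\mathcal Y_M$, with $\limsup K_i(T)/T\le(1+\eta)/P$ for all $i$.

(b) For every protocol that meets the requirement on $\mathcal Y_M$, and every agent with $D_i=D$, some leader in $\mathcal Y_M$ gives $\liminf K_i(T)/T\ge(1-\eta)/P$.

***Proof***: See the Appendix. $\blacksquare$

**Remark 5.** As $D\to0$, the rate $1/P$ tends to that of Remark 4. For any fixed $D>0$, the problem is unsolvable once $M$ is large. A design that handles every leader of Assumption 2, as in Theorem 3, therefore cannot tolerate a fixed positive delay.

## IV. Illustrative Example

The four second-order agents simulated in [1] satisfy Assumption 3, and their leader $\sin t$ lies in $\mathcal Y_1$. Take the constant bound $\beta=0.1$, close to the residual bound computed there. The table gives worst-case rates over $\mathcal Y_1$, in messages per unit time. The entries come from the formulas above, not from simulation.

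| Delay $D$ | Periodic Taylor extrapolation, $1/(h-D)$ | Sharp rate |
|---|---|---|
| $0$ | $2.24$ | $1.94$ |
| $0.1$ | $2.88$ | $2.27$ |

For $D>\sqrt{0.2}$, no protocol meets the bound on all of $\mathcal Y_1$.

## V. Conclusion

With instantaneous relaying, the indirect framework achieves global prescribed performance for unknown strict-feedback agents using only finite words sent at isolated instants. For slow and for fast performance functions, the infimal worst-case message rate is (25). For a constant bound, a known $M$ and known delays with $D<h$, it is $1/P$.

The analysis assumes exact measurements, and our bounds on the inputs and the word lengths depend on $\eta$. We have not treated randomized protocols, input saturation, or the exact rate for performance functions that are neither slow nor fast.

## Appendix

### A. Proofs of Lemmas 1–3

For Lemma 1, rescale to $\ell=1$ and subtract the Taylor polynomial of degree $n-1$. All derivatives of the remainder up to order $n$ are bounded by $\|d^{(n)}\|_\infty$. Equivalence of norms on polynomials of degree less than $n$ gives (5).

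For Lemma 2, the kernel is nonincreasing in $t$. Among functions with values in $[0,1]$ and integral $r-a$, the left side of (6) is therefore largest for the indicator of $[0,r-a]$. That choice gives the right side.

For Lemma 3, let $V(t)=\int_0^tv$. With zero initial data, the operators $(\frac d{dt}+\mu)^{-1}$ and $\frac d{dt}(\frac d{dt}+\mu)^{-1}$ have sup-norm gains at most $1/\mu$ and $2$. For $l<n$, the function $y^{(l)}$ is obtained from $V$ by $n-l-1$ operators of the first kind and $l+1$ of the second. Thus $|y^{(l)}|\le2^{l+1}\mu^{l+1-n}\bar V$. Expanding (7),
$$|y^{(n)}|\le M'+\sum_{l<n}\binom nl\mu^{n-l}|y^{(l)}|\le M'+2\cdot3^n\mu\bar V\le M.$$
Inequality (8) holds because the impulse response of (7) is $e^{-\mu t}t^{n-1}/(n-1)!$. $\blacksquare$

### B. Proof of Proposition 1

Fix $M'\in(0,M)$ and $\gamma>0$. Divide time into blocks by $T_0=0$ and $T_{m+1}=T_m+\gamma\sigma(T_m)$. Since $\sigma$ is positive and continuous, $T_m\to\infty$. By $\mathcal P_2$, $\sigma(T_{m+1})/\sigma(T_m)\to1$, so
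$$J(T_{m+1})-J(T_m)\to\gamma.\tag{A.1}$$
We construct the leader $y[v]$ of Lemma 3 block by block, writing $V(t)=\int_0^tv$.

*Slow case.* Take $\gamma^n>n!/(\kappa M')$ and $\bar V=2M'\gamma\sigma(0)$. Choose $\mu$ small enough for Lemma 3 and for
$$e^{-\mu\gamma\sigma(0)}\kappa M'\gamma^n\ge n!.$$
Suppose that $v$ is defined up to $T_m$. If $V(T_m)\ge0$, consider two candidates on the next block:

- $v=M'$ on its first half and $v=-M'$ on its second half;
- $v=-M'$ throughout.

If $V(T_m)<0$, reverse the signs. Whichever candidates are chosen, $|V|\le\bar V/2$ at the ends of blocks and $|V|\le\bar V$ everywhere. Each candidate, extended by $v=0$, therefore gives a leader in $\mathcal Y_M$.

The two inputs differ by $2M'$ on the first half of the block and agree elsewhere. By (8), the two leaders differ at $T_{m+1}$ by at least
$$e^{-\mu\gamma\sigma(0)}\,\frac{2M'(1-2^{-n})\gamma^n\beta(T_m)}{n!}\ge2\beta(T_{m+1}).$$
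Suppose that agent $i$ receives no message in $(T_m,T_{m+1}]$ for either leader. Its messages up to $T_m$ agree by causality, so $y_i(T_{m+1})$ is the same in both runs. So is $e_i(0)$. Then (1) fails for at least one of the two leaders, a contradiction.

Keep a candidate that produces a message, and continue. The resulting $v$ is admissible, and by causality its leader produces a message in every block. By (A.1), $\liminf K_i(T)/J(T)\ge1/\gamma$. The value $1/\gamma$ can be taken arbitrarily close to $(\kappa M/n!)^{1/n}$.

*Fast case.* There is $c_0>0$ with $\dot\sigma/\sigma\le-c_0$ for large $t$. Fix $H>0$. Then
$$J(T-H)\le e^{-c_0H}J(T)+O(1).\tag{A.2}$$
Take $\gamma^n>n!/M'$ and $\bar V=M'(H+\gamma\sigma(0))$. Choose $\mu$ small enough for Lemma 3 and for $e^{-\mu\gamma\sigma(0)}M'\gamma^n\ge n!$. We alternate two stages.

The first stage starts at some $T_m$ with $V(T_m)=0$ and stops at the first block end that is at least $H$ later. In each of its blocks, use the candidates $v\equiv M'$ and $v\equiv-M'$. By (8), the two leaders again differ by at least $2\beta$ at the end of the block. So one of them produces a message, and we keep it.

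The second stage returns $V$ monotonically to zero with $|v|=M'$, and then sets $v=0$ until the next block begins. Throughout both stages, $|V|\le\bar V$.

At the end $T$ of each first stage, (A.1) and (A.2) give
$$K_i(T)\ge(1-o(1))\frac{J(T)-J(T-H)}\gamma\ge\big(1-e^{-c_0H}-o(1)\big)\frac{J(T)}\gamma.$$
Take $H$ large and $1/\gamma$ close to $(M/n!)^{1/n}$. $\blacksquare$

### C. Proof of Theorem 4

As a function of $P\ge0$, the left side of (26) increases strictly from $D^n$ to infinity. So the root exists and is unique when $D<h$.

*Part (a).* Take a small $\epsilon<T_s-D$ and put $D'=D+\epsilon$. Use (10) and (11) with $M_0=M$ and the level fixed at $j=0$. Relay the words along a least-delay forest rooted at the pinned agents. Agent $i$ then receives each word once, at $t_m+D_i$, and can recover $t_m$.

All $d_m^{(l)}$ with $l\le n$ are nonnegative after $t_m$. Let $t_{m+1}$ be the first time after $t_m$ at which
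$$U_m(t):=\sum_{l<n}\frac{d_m^{(l)}(t)D'^{\,l}}{l!}+\frac{2MD'^{\,n}}{n!}$$
equals $2\theta\beta$. The number $U_m(t)$ is the value that $d_m(t+D')$ takes if $y_0^{(n)}=M$ after $t$.

For $t=t_m+r$, put $a=\frac12\int_{t_m}^t(1-y_0^{(n)}/M)$. Relations (14), (15) and Lemma 2 give
$$\frac{n!\,U_m(t)}{2M}\le\frac\epsilon4h^n+\Big(1+\frac\epsilon4\Big)(r+D')^n-(a+D')^n+D'^{\,n}.\tag{A.3}$$
Since $D<h$, for small $\epsilon$ the right side is below $\theta h^n$ whenever $r\le\epsilon$. Thus $t_{m+1}-t_m>\epsilon$. The time $t_{m+1}$ is finite because $U_m\ge d_m\to\infty$.

As $d_m$ is nondecreasing and $d_m(t_{m+1}+D')\le U_m(t_{m+1})$, we have
$$0\le d_m\le2\theta\beta\quad\text{on }[t_m,t_{m+1}+D'].$$
Moreover, $0\le d_m^{(l)}\le2\beta\,l!/D'^{\,l}$ on $[t_m,t_{m+1}]$ for $l<n$. Hence the words lie in a finite set, and the $p_m$ are uniformly $n$-bounded on $[t_m,t_{m+1}+D']$.

Put $\psi_{-1}=0$ and
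$$\psi_m=\psi_{m-1}+s\big((t-t_m-D)/\epsilon\big)(p_m-\psi_{m-1}).$$
Set $\hat y=\psi_m+\theta\beta$ on $[t_m+D,t_{m+1}+D]$, and $\hat y=\theta\beta$ on $[0,D]$. Every agent can compute $\hat y$, and it is $C^n$ and $n$-bounded. For $m\ge1$, $\psi_m$ is a convex combination of $p_{m-1}$ and $p_m$ on its interval, and $p_{m-1}$ has zero weight after $t_m+D'$. Thus $|\hat y-y_0|\le\theta\beta$ for $t\ge D'$. Theorem 2, with $w$ vanishing after $T_s$, gives $\mathcal O_1$ and $|e_i|<\beta$ for $t\ge T_s$.

It remains to count the events. Let $r_m,a_m$ be the values of $r,a$ at $t_{m+1}$. Put $X^n=(1-8\epsilon)h^n-D'^{\,n}$, which is positive for small $\epsilon$. By (A.3),
$$\big(X^n+(a_m+D')^n\big)^{1/n}\le(1+\epsilon)^{1/n}(r_m+D').$$
By Minkowski's inequality, the same holds for the averages $\bar a,\bar r$ over the first $m$ intervals. Here $\bar r=t_m/m$, and $\bar a=\bar r/2+O(1/m)$ because $y_0^{(n-1)}$ is bounded. Every finite limit point $P_1$ of $t_m/m$ therefore satisfies
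$$(1+\epsilon)(P_1+D')^n-(P_1/2+D')^n+D'^{\,n}\ge(1-8\epsilon)h^n.$$
The left side increases with $P_1$. For small $\epsilon$, this forces $P_1\ge P/(1+\eta)$, which proves (a).

*Part (b).* Repeat the slow construction of Appendix B with blocks of constant length $P'>P$ and with $\bar V=M'(2P'+D)$. To test the two candidates, continue the larger by $M'$ and the smaller by $-M'$ for a further time $D$, and then by zero. By (8), the two leaders differ at $T_{m+1}+D$ by at least
$$e^{-\mu(P'+D)}\frac{2M'}{n!}\big[(P'+D)^n-(P'/2+D)^n+D^n\big].$$
This is at least $2\beta$ when $M'$ is close to $M$ and $\mu$ is small.

Hence, once $T_{m+1}+D\ge T_s$, one candidate produces a message at agent $i$ in $(T_m+D,T_{m+1}+D]$. That message does not depend on the continuation after $T_{m+1}$. We discard the continuation, keep the candidate, and proceed to the next block. This gives $\liminf K_i(T)/T\ge1/P'$, and $P'>P$ was arbitrary.

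*The case $D>h$.* Take $v=\pm M'$ on $[T_s,T_s+D]$ and $v=0$ elsewhere, with $\bar V=M'D$. An agent with $D_i=D$ has the same output at $T_s+D$ for both leaders. By (8), the leaders differ there by at least $2e^{-\mu D}M'D^n/n!$. This is at least $2\beta$ for $M'$ close to $M$ and small $\mu$, so the requirement fails for one of them. $\blacksquare$
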